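\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{known}{Theorem RH}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{rmk}{Remark on the time scale}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Arg}{Arg}

\begin{document}

\title{Passivity-based integral control \\ of scalar linear systems \\ with an unknown communication delay: \\ A sharp $\sigma$-stability limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integral control of a scalar linear time-invariant plant through the scattering transformation is studied when the constant round-trip delay is only known to lie in $[0,\bar h]$. We find a sharp limit $\eta^*/\bar h$ on the exponential decay rate that rational controllers of any order can guarantee. The constant $\eta^*\in(4/3,\,1.95)$ is the value of an explicit extremal problem for Hurwitz polynomials. The bound holds for every wave impedance if the plant has a pole at the origin, and in the limit of large impedance if its static gain is finite and positive. It is approached, as the impedance grows, for every nonzero passive plant without zeros to the right of $-\eta^*/\bar h$. The controllers that approach it can be chosen passive and, up to a gain, independent of the plant. In this regime passivity therefore costs no speed. Without the scattering transformation, no rational integral controller guarantees the rate $1.28/\bar h$ for any plant.
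\end{abstract}

\section{Introduction}

The scattering transformation of \citet{anderson} and \citet{niemeyer} turns a delayed communication channel into a passive two-port; see \citet{nuno} for a survey. A passive controller may then be connected to a passive plant without knowing the delay. The argument ensures stability, but gives no information on the speed of the loop.

\citet{castanos} addressed this point for the plant $b/(s+a)$ under PI control. They found that, as the wave impedance $d$ grows, the decay rate of their optimal tuning tends to $2.3994/h$, where $h$ is the round-trip delay, whatever the plant parameters. The tuning assigns a triple root, a technique later developed for general orders \citep{boussaada}. It requires the exact value of $h$, which is the information that the scattering transformation was meant to dispense with. Three questions remain. Is there a plant-independent limit when the delay is unknown and the controller order is free? Is speed lost by insisting on a passive controller? Is the transformation still an advantage when it competes with direct feedback of any order?

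This paper answers them for scalar rational plants and controllers, with a constant delay in $[0,\bar h]$. The limit is $\eta^*/\bar h$, where
\begin{equation}\label{eq:eta}
 \eta^*=\inf_E\ \osc_{\omega\in\mathbb R}\ 2\Re\frac{\log E(j\omega)}{1+j\omega}\;.
\end{equation}
Here $\osc=\sup-\inf$, and $E$ ranges over the real Hurwitz polynomials with $E(0)>0$ and $E(-1)\le-1$. For passive plants whose zeros are at least that fast, $\eta^*/\bar h$ is the limit of the best guaranteed rate as $d\to\infty$. If the plant also has a pole at the origin, it is the supremum over all $d$. In both cases the value is the same for passive controllers as for arbitrary ones, and it is strictly larger than anything direct integral feedback can guarantee.

The closest work concerns the delay margin of unstable plants. \citet{middleton} bound it from above by replacing the delay with a rational all-pass function that causes an unstable cancellation. \citet{qi} and \citet{ringh} bound it from below by analytic interpolation. Our problem does not reduce to theirs by a shift of the Laplace variable. On the line $\Re s=-\sigma$ the delay changes the gain as well as the phase, so the uncertainty set is a logarithmic spiral. We adapt the idea of Middleton and Miller to spirals and show that the resulting obstructions are the only ones. This step uses the nonlinear Riemann--Hilbert problem \citep{shnirelman,forstneric}, whose role in frequency-domain design is known from \citet{helton}; see also \citet{slodkowski} for non-smooth constraint sets. That theory gives no control of passivity, which is a condition on a different line. We obtain passivity from the level curves of the extremal function.

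Section~\ref{sec:problem} states the problem and derives the upper bounds. Section~\ref{sec:scat} constructs loops that approach the limit, shows that they are passive, and collects the results in Theorem~\ref{thm:main}. Section~\ref{sec:conc} concludes.

\section{Problem statement}\label{sec:problem}

Let the plant $P=N_P/D_P$ and the controller $C=N_C/D_C$ be real, proper rational functions in lowest terms. Throughout, $C$ is an \emph{integral controller}, that is, $D_C(0)=0$. A transfer function is \emph{passive} if it is analytic with nonnegative real part in $\Re s>0$.

With round-trip delay $h$, the characteristic quasipolynomial has the form
\begin{equation}\label{eq:p}
 p_h(s)=D(s)+N(s)e^{-hs}\;,\qquad R:=N/D\;.
\end{equation}
For the direct interconnection, $D=D_CD_P$ and $N=N_CN_P$, so that $D(0)=0$.

With the scattering transformation, the channel carries the waves $u\pm dy$, where $u$ and $y$ are the local input and output variables and $d>0$. The controller reflects them with coefficient $(C-d)/(C+d)$ and the plant with coefficient $(1-dP)/(1+dP)$. Hence
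\begin{equation}\label{eq:scat}
 D=(N_C+dD_C)(dN_P+D_P)\;,\qquad N=(N_C-dD_C)(dN_P-D_P)\;.
\end{equation}
We assume that the two ends are well posed: $C(\infty)\ne-d$ and $dP(\infty)\ne-1$. Then $R$ is proper, and integral action gives
\begin{equation}\label{eq:dc}
 R(0)=\frac{dP(0)-1}{dP(0)+1}\;,
\end{equation}
which equals $1$ if $P$ has a pole at the origin.

The loop is \emph{$\sigma$-stable} at the delay $h$ if $p_h$ has no roots in $\Re s\ge-\sigma$. Its \emph{guaranteed decay rate} is the supremum of the $\sigma$ for which this holds at every $h\in[0,\bar h]$. We wish to maximize this rate.

\begin{rmk}
Only the product $H=\sigma\bar h$ matters, so we normalize $\sigma=1$. Write $\Pi=\{\Re s>-1\}$, and let $\overline\Pi$ be its closure in $\mathbb C$. Call a pair $(D,N)$ of real polynomials \emph{$H$-stable} if
\[
 |R(\infty)|<e^{-H}\quad\text{and}\quad p_h(s)\neq0\ \text{ for all } s\in\overline\Pi,\ h\in[0,H]\;.
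\]
If $R(\infty)\neq0$, then $p_{\bar h}$ has a chain of roots whose real parts tend to $\bar h^{-1}\ln|R(\infty)|$ \citep{bellman}. Thus a loop whose guaranteed rate exceeds $\sigma>0$ becomes, after rescaling, a $\sigma\bar h$-stable pair.
\end{rmk}

An analytic function $f$ is called \emph{real} if $f(\bar s)=\overline{f(s)}$. Principal branches are denoted by $\Log$ and $\Arg$.

\subsection{Performance limits as a result of delay uncertainty}

A loop that tolerates every constant delay also tolerates a delay that varies with the frequency.

\begin{definition}
The class $\mathcal M_H$ consists of the real functions $M$, bounded and analytic on $\overline\Pi$, such that
\[
 M(s)=e^{-\theta(\omega)s}\quad\text{with}\quad 0\le\theta(\omega)\le H\;,\qquad s=-1+j\omega,\ \omega\in\mathbb R\;.
\]
\end{definition}

The function $\theta(\omega)=\ln|M(-1+j\omega)|$ is even and real-analytic, and $|M|\le e^H$ on $\overline\Pi$.

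\begin{proposition}\label{prop:obs}
If $(D,N)$ is $H$-stable and $M\in\mathcal M_H$, then $F=(D+NM)/(D+N)$ satisfies $F(0)>0$.
\end{proposition}

\begin{proof}
For large $|s|$ and $|w|\le e^H$, the quotient $(1+Rw)/(1+R)$ avoids $(-\infty,0]$. Take a large half-disc in $\overline\Pi$ centered at $-1$. On its arc, $F$ avoids $(-\infty,0]$. On its diameter, the functions
\[
 \frac{D+Ne^{-\lambda\theta(\omega)s}}{D+N}\;,\qquad 0\le\lambda\le1\;,
\]
deform $1$ into $F$ without vanishing, and they avoid $(-\infty,0]$ at both endpoints. The winding number of $F$ is therefore zero, so $F$ has no zeros in $\overline\Pi$. It is real on the real axis and positive for large $s$.
\end{proof}

Elements of $\mathcal M_H$ can be written down explicitly. Put $z=s+1$. Let $E$ be a real Hurwitz polynomial with $E(0)>0$, and let $\log E$ be the real branch on $\Re z\ge0$. Define
\[
 \theta_E(\omega)=2\Re\frac{\log E(j\omega)}{1+j\omega}
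 =\frac{2\ln|E(j\omega)|+2\omega\arg E(j\omega)}{1+\omega^2}\;.
\]
Since $\theta_E$ tends to zero at infinity, $\gamma=-\inf\theta_E$ is nonnegative. The function
\[
 M_E(s)=e^{-\gamma s}\,\frac{E(-z)}{E(z)}\exp\frac{2\log E(z)}{1+z}
\]
is bounded on $\overline\Pi$. At $z=j\omega$ it equals $e^{-(\gamma+\theta_E(\omega))s}$. Consequently,
\begin{equation}\label{eq:ME}
 M_E(0)=E(-1)\;,\qquad M_E\in\mathcal M_H\ \text{ whenever } H\ge\osc\theta_E\;.
\end{equation}
This is the origin of the constant \eqref{eq:eta}.

\begin{proposition}\label{prop:bounds}
\begin{enumerate}
 \item[(i)] An $H$-stable pair with $0<R(0)\le1$ satisfies $H\le\eta^*-2\ln R(0)$.
 \item[(ii)] An $H$-stable pair with $D(0)=0$ satisfies $H<1.271$.
 \item[(iii)] The constant \eqref{eq:eta} satisfies $4/3<\eta^*<1.95$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\rho=R(0)$ and $E(-1)\le-1$. For $M=M_{E/\rho}$ we have $F(0)=(1+\rho M(0))/(1+\rho)\le0$. By Proposition~\ref{prop:obs} and \eqref{eq:ME},
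\[
 H<\osc\theta_{E/\rho}\le\osc\theta_E-2\ln\rho\;.
\]

(ii) For $E=1+cz$ with $c>0$ we have $\theta_E(\omega)=f_c(\omega^2)/(1+\omega^2)$, where
\[
 f_c(v)=\ln(1+c^2v)+2\sqrt v\arctan(c\sqrt v)=\ln(1+c^2v)+\int_0^c\frac{2v\,dt}{1+t^2v}\;.
\]
This function is nonnegative and concave. Its tangent at $v=2.25$ gives $f_1(v)\le1.269+1.271v$, so $\osc\theta_{1+z}\le1.271$. If $D(0)=0$, then $M=M_{1+z}$ gives $F(0)=M(0)=0$, and Proposition~\ref{prop:obs} applies again.

(iii) The tangent at $v=1.35$ gives $f_2(v)\le1.944+1.940v$. The choice $E=1+2z$ thus proves the upper bound.

Any $E$ allowed in \eqref{eq:eta} has a root $-p$ with $0<p<1$. The function $u=2\log E/(1+z)$ is bounded in $\Re z\ge0$, and $\Re u(j\omega)=\theta_E(\omega)$. Since $E$ is Hurwitz,
\[
 u(1)\ge\ln\frac{E(1)}{|E(-1)|}\ge\ln\frac{1+p}{1-p}\;,\qquad
 u(\tfrac12)+\tfrac32u'(\tfrac12)=\frac{2E'(1/2)}{E(1/2)}\ge\frac4{1+2p}\;.
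\]
Combining these inequalities with the Poisson formula gives
\[
 \frac4{1+2p}+\frac23\ln\frac{1+p}{1-p}\le\int_{\mathbb R}K\theta_E\,d\omega\;,\qquad
 \pi K(\omega)=\frac{2\omega^2-1/4}{(\omega^2+1/4)^2}+\frac{2/3}{1+\omega^2}\;.
\]
The left side is smallest at $p=(\sqrt{54}-2)/10$, where it exceeds $2.728$.

We have $\int K=5/3>0$ and $\inf\theta_E\le0$, so the right side is at most $\osc\theta_E\int\max(K,0)$. The kernel is negative exactly for $\omega^2<(\sqrt{3780}-50)/128$. A primitive of $\pi K$ is
\[
 \arctan2\omega-\frac{6\omega}{1+4\omega^2}+\frac23\arctan\omega\;,
\]
which yields $\int\max(K,0)<2.042$. Hence $\eta^*\ge2.728/2.042>4/3$.
\end{proof}

General elements of $\mathcal M_H$ give no better bound than polynomials do.

\begin{proposition}\label{prop:poly}
If $M\in\mathcal M_H$ and $M(0)\le-1$, then $H\ge\eta^*$.
\end{proposition}

\begin{proof}
Write the inner--outer factorization as $M(s)=B(z)e^{u(z)}$. Here $u$ is real, $\Re u\in[0,H]$ is the Poisson integral of $\theta$, and $|B|\le1$. Both factors are continuous up to $\Re z=0$. Since $u$ takes values in a strip, $|u'(z)|\Re z$ is bounded, whence
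\begin{equation}\label{eq:growth}
 |u(z)|\le c\,\ln\frac{2+|z|}{\min(1,\Re z)}\;.
\end{equation}

Put $E=\exp((1+z)u/2)$. At $z=j\omega$,
\[
 B=e^{-j(\omega\theta+\Im u)}=\overline E/E\;.
\]
The relation $E(-z)=B(z)E(z)$ therefore extends $E$ to an entire function, with $E(-1)=M(0)$. Averaging $\ln|E|$ over unit discs and using \eqref{eq:growth} shows that $E$ has order at most one. Its zeros are $-p_k$, where the zeros $p_k$ of $B$ satisfy the Blaschke condition $\sum\Re(1/p_k)<\infty$. Hadamard's theorem, with conjugate factors paired, gives
\[
 E(z)=E(0)e^{\alpha z}\prod_k(1+z/p_k)\;.
\]
Here $E(0)\ge1$, and $\alpha\ge0$ because $B$ is bounded. The real Hurwitz polynomials
\[
 E_n(z)=E(0)(1+\alpha z/n)^n\prod_{|p_k|\le n}(1+z/p_k)
\]
converge to $E$ locally uniformly.

Fix a small $\varepsilon>0$. Let $\theta^\varepsilon$ and $\theta_n^\varepsilon$ be the functions $\theta_E$ associated with $E(\cdot+\varepsilon)$ and $E_n(\cdot+\varepsilon)$. By \eqref{eq:growth},
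\[
 \theta^\varepsilon(\omega)=\Re\Big[u(\varepsilon+j\omega)\Big(1+\frac{\varepsilon}{1+j\omega}\Big)\Big]\in[-\delta,H+\delta]\;,\qquad \delta=O\big(\varepsilon\ln(1/\varepsilon)\big)\;.
\]
At $z=\varepsilon+j\omega$ with $\omega\ge0$, a comparison of the real factors gives
\[
 0\le\arg E_n\le\arg E\;,\qquad \max\big(|E_n|,\,|E/E_n|\big)\le E(|z|)\le e^{H(1+|z|)/2}\;.
\]
Together with \eqref{eq:growth}, this shows that $\ln|E|$ and $\ln|E_n|$ are $O(\omega\ln\omega)$ on that line, uniformly in $n$. Hence
\[
 -o(1)\le\theta^\varepsilon_n\le\theta^\varepsilon+o(1)\quad\text{as }|\omega|\to\infty\;,
\]
uniformly in $n$. On bounded intervals $\theta_n^\varepsilon\to\theta^\varepsilon$ uniformly. It follows that $\limsup_n\osc\theta_n^\varepsilon\le H+2\delta$.

Finally, $E_n(\varepsilon-1)\to M(0)\le-1$ as $n\to\infty$ and then $\varepsilon\to0$. A constant factor tending to one makes $E_n(\cdot+\varepsilon)$ admissible in \eqref{eq:eta}, and its effect on the oscillation tends to zero.
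\end{proof}

\section{Optimal control through the scattering transformation}\label{sec:scat}

\subsection{Approaching the $\sigma$-stability limit}

We use the following result on the nonlinear Riemann--Hilbert problem \citep{shnirelman,forstneric,wegert}.

\begin{known}
Let $\gamma_{\zeta,\lambda}$, with $|\zeta|=1$ and $\lambda\in[0,1]$, be a $C^\infty$ family of smooth Jordan curves in $\mathbb C$, all surrounding a fixed point $w_0$. Let $w(\lambda)\in\gamma_{1,\lambda}$ depend smoothly on $\lambda$. For each $\lambda$ there is exactly one function $G_\lambda$, analytic in the unit disc and continuous on its closure, that omits $w_0$ and satisfies
\[
 G_\lambda(\zeta)\in\gamma_{\zeta,\lambda}\ \text{ for }|\zeta|=1\;,\qquad G_\lambda(1)=w(\lambda)\;.
\]
It depends continuously on $\lambda$ in the uniform norm.
\end{known}

We apply it with $w_0=1$. The half-plane $\Pi$ is identified with the disc through $\zeta=s/(s+2)$, so that $s=\infty$ corresponds to $\zeta=1$.

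\begin{proposition}\label{prop:reach}
There are numbers $H_n\ge1$ with $H_n\to\eta^*$, and $H_n$-stable pairs $(D_n,N_n)$ with $R_n(0)=1$, such that the functions $-1/R_n$ are analytic on $\overline\Pi$ and converge locally uniformly in $\Pi$ to some $M^*\in\mathcal M_{\eta^*}$.
\end{proposition}

\begin{proof}
\emph{Step 1: curves around the spirals.} For $H>0$ let
\[
 \Gamma_{H,\omega}=\{e^{h(1-j\omega)}:0\le h\le H\}\quad(\omega\in\mathbb R)\;,\qquad \Gamma_{H,\infty}=\{|w|\le e^H\}\;.
\]
Let $\psi_{H,\omega}$ map $|\xi|>1$ conformally onto $\mathbb C\setminus\Gamma_{H,\omega}$, with $\psi_{H,\omega}(\xi)/\xi$ positive at infinity. By Carath\'eodory's kernel theorem, $\psi_{H,\omega}$ depends continuously on $(H,\omega)$. This includes $\omega=\infty$, because the spirals become dense in the annulus $1\le|w|\le e^H$.

Fix $r_1>2$ such that $|\psi_{H,\omega}-1|>3$ on $|\xi|=r_1$ for all $\omega$ and all $H\in[1,2]$. Given $t\in(0,1)$, smooth $\psi$ by convolution with even kernels in $H$ and in $\arg\zeta$, and call the result $\psi^t$. By compactness, sufficiently narrow kernels ensure the following for $H\in[1,2]$, all $\omega$ and $1+t\le r\le r_1$:
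\begin{itemize}
 \item $|\psi^t-\psi|<t$ on $|\xi|=r$;
 \item $\psi^t_{H,\omega}$ maps $|\xi|=r$ diffeomorphically onto a Jordan curve that surrounds $\Gamma_{H,\omega}$.
\end{itemize}
The curves at $\omega$ and $-\omega$ are complex conjugates of each other.

Theorem RH gives a function $G=G^t_{H,r}$ with boundary values on these curves, with $G\ne1$, and with $G(\infty)=\psi^t_{H,\infty}(-r)<-e^H$. It is real by uniqueness, so $G<1$ on the real axis. For $r=r_1$ the minimum principle gives $|G-1|>2$. Hence
\begin{equation}\label{eq:big}
 G^t_{H,r_1}(0)<-1\;.
\end{equation}

\emph{Step 2: stable pairs.} For $0\le h\le H$, the function $G(s)-e^{-hs}$ has no zeros on $\partial\Pi$ or near infinity. Its number of zeros in $\Pi$ is thus independent of $h$, and it is zero at $h=0$. By compactness there is $H'>H$ such that $|G(\infty)|>e^{H'}$ and $|G(s)-e^{-hs}|$ has a positive lower bound on $\overline\Pi\times[0,H']$.

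The Fej\'er means of $G$ in the variable $\zeta$ converge uniformly and preserve $G(0)$. Write such a mean as $-D/N$ with $N=(s+2)^k$. For large $k$ the pair $(D,N)$ is $H'$-stable. Proposition~\ref{prop:bounds}(i) now shows that
\begin{equation}\label{eq:strict}
 G^t_{H,r}(0)=-1\quad\Longrightarrow\quad H<\eta^*\;.
\end{equation}

\emph{Step 3: limits.} Let $t_n\to0$ and $H_n\to H$. The functions $G_n=G^{t_n}_{H_n,1+t_n}$ are uniformly bounded, so a subsequence converges locally uniformly in $\Pi$ to some $M$. We claim that $M\in\mathcal M_H$.

The inverse conformal maps converge off the limiting arcs. Therefore the distance from $G_n(-1+j\omega)$ to $\Gamma_{H,\omega}$ tends to zero, uniformly for bounded $\omega$.

Fix $\omega_0\in\mathbb R$ and a simply connected neighborhood $V$ of $\Gamma_{H,\omega_0}$ with $0\notin V$. On $V$ take the logarithm with $\log1=0$. By Hilbert's lemniscate theorem there is a polynomial $q$ with $|q|<1$ on $\Gamma_{H,\omega_0}$ and $\{|q|\le2\}\subset V$. For large $n$ we have $|q(G_n)|\le1$ on a fixed boundary interval around $-1+j\omega_0$. The two-constants theorem then gives $|q(G_n)|\le2$ on a fixed half-disc centered at that point.

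On this half-disc the functions $\vartheta_n=-(\log G_n)/s$ are analytic and uniformly bounded. On its diameter their distance to $[0,H]$ tends uniformly to zero. By harmonic measure estimates, their limit $\vartheta$ has all its boundary values on the open diameter in $[0,H]$. So $\vartheta$ extends across the diameter by reflection, and $M=e^{-\vartheta s}$. This proves the claim.

\emph{Step 4: choice of parameters.} By \eqref{eq:big}, \eqref{eq:strict} and continuity in $r$, we have $G^t_{\eta^*,1+t}(0)<-1$ for every $t$. On the other hand, let $1\le H<\eta^*$. Then $G^t_{H,1+t}(0)>-1$ for all small $t$, since otherwise Step 3 would contradict Proposition~\ref{prop:poly}.

Continuity in $H$ thus provides $t_n\to0$ and $H_n\to\eta^*$ with $G_n(0)=-1$. Pass to a convergent subsequence as in Step 3, and replace $G_n$ by a Fej\'er mean within distance $1/n$ as in Step 2.
\end{proof}

\subsection{Recovering passivity}

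The construction constrains the loop only on the line $\Re s=-1$. Passivity requires $|R_n|\le1$ on $\Re s=0$, and there is no margin because $R_n(0)=1$. We show that the inequality holds nonetheless. The idea is that the set $\{|M^*|\le1\}$ consists of lobes attached to $\partial\Pi$, one of which just reaches the origin while the others stay to the left of the imaginary axis.

\begin{proposition}\label{prop:passive}
In Proposition~\ref{prop:reach}, for all large $n$, the function $R_n$ is analytic in $\Re s\ge0$ and satisfies $|R_n(s)|<1$ there, except at $s=0$.
\end{proposition}

\begin{proof}
Write $M=M^*$ and $H=\eta^*\in[1,2]$. Since $M(0)=-1$, Hurwitz's theorem gives
\begin{equation}\label{eq:omit}
 M(s)\ne e^{-hs}\qquad\text{for } s\in\Pi,\ 0\le h\le H\;.
\end{equation}
In particular, $M(x)<e^{-Hx}$ for $x\ge0$.

If $|y|\ge2\pi/H_n$, the points $e^{-jhy}$ with $0\le h\le H_n$ cover the unit circle, so $|R_n(jy)|\neq1$. As $|R_n(\infty)|<1$, we obtain the first of the inequalities
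\begin{equation}\label{eq:high}
 |R_n(jy)|<1\ \text{ for } |y|\ge2\pi/H_n\;,\qquad |M(jy)|>1\ \text{ for } |y|\ge2\pi/H\;.
\end{equation}
The second follows by passing to the limit and using \eqref{eq:omit}.

Let $\Phi=\log(1-M)$ be the real branch on $\Pi$. The set $\{|M|\le1\}$ is the disjoint union of the relatively closed sets
\[
 \Omega_k=\{s\in\Pi:\ |M|\le1,\ |\Im\Phi-2\pi k|<\pi/2\}\;,\qquad k\in\mathbb Z\;.
\]
At a point of $\Omega_k$ with $|M|=1$ we can write $M=-e^{j\phi}$ with $|\phi|<\pi$, and then $\Im\Phi=2\pi k+\phi/2$.

\emph{Step 1: the ends of the level curves $|M|=1$.} On $\partial\Pi$ we have $|M|=e^\theta\ge1$. Equality holds only at the zeros of $\theta$, where $M=1$. These zeros are isolated and of even order. Between them, the identity $1-M=-M(1-1/M)$ gives
\[
 \Im\Phi=\pi m-\theta\omega+\Arg(1-1/M)\;,
\]
where $m$ is a locally constant odd integer.

Let $\omega_0$ be a zero of $\theta$ of order $2l$. Then $1-M$ has a zero of the same order at $-1+j\omega_0$. On both sides of it, $\Arg(1-1/M)$ tends to $\beta=-\arctan\omega_0$, and $|\beta|<\pi/2$. Along a shrinking half-circle in $\Pi$ around this point, traversed upwards, $\Im\Phi$ sweeps in the limit the interval from $\pi m+\beta$ to $\pi(m+2l)+\beta$. Here $m$ is the value just below $\omega_0$. Thus $m$ increases by $2l$. Moreover, for each sign and each $k$ with $m<2k<m+2l$, exactly one arc of $\{|M|=1\}\cap\Omega_k$ ends at this point with $\phi\to\pm\pi$. No other arcs of the level set in $\Pi$ end there.

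It follows that each label $(k,\pm)$ belongs to at most one end on the whole of $\partial\Pi$. By symmetry $m(-\omega)=-m(\omega)$, so $m$ has the sign of $\omega$. The ends $(0,\pm)$ are therefore at $s=-1$, and an end $(k,\pm)$ lies in the upper half-plane exactly when $2\pi k\pm\pi/2>0$.

\emph{Step 2: every level curve leads to its end.} Start at a point of $\Omega_k$ with $M=-e^{j\phi_1}$ and $\phi_1\ge0$. Follow the level curve with $\phi$ increasing, taking any outgoing branch at critical points, on a maximal interval $[\phi_1,\phi_2)$ with $\phi_2\le\pi$.

The cluster set of this path is connected, and its finite points lie in the discrete set $\{M=-e^{j\phi_2}\}$. So the path has a limit. The limit is not in $\Pi$, by maximality and because $M\neq1$ there. It is not infinity either: Lindel\"of's theorem on asymptotic values of bounded functions would give $M(x)\to-e^{j\phi_2}$ as $x\to+\infty$, whereas $M(x)$ is real and less than $e^{-Hx}$. The limit is thus on $\partial\Pi$, and the path finishes along the end $(k,+)$.

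Likewise, a point with $\phi_1\le0$ is joined to the end $(k,-)$. These paths cannot meet the real axis while $\Im\Phi\ne0$. Hence a point with $|M|=1$ and $\Im\Phi\neq0$ lies in the upper half-plane exactly when $\Im\Phi>0$.

Consider such a path from $s=0$, with $\phi$ increasing. Any other path in $\Omega_0$ with $\phi\uparrow\pi$ eventually coincides with it, and distinct paths can merge only at a critical point of $M$. The path from $0$ contains finitely many critical points. If there were a last one, a second outgoing branch would have to rejoin the path at a later one. So there are none.

Together with its conjugate and the point $-1$, the path forms a Jordan curve $J$, which contains all of $\{|M|=1\}\cap\Omega_0$. The function $M$ maps $J$ bijectively onto the unit circle, and hence maps its interior $U$ conformally onto the unit disc. Any component of $\{|M|<1\}$ in $\Omega_0$ must border on $J\setminus\{-1\}$, so it equals $U$. We conclude that
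\begin{equation}\label{eq:central}
\begin{gathered}
 \Omega_0=\overline U\setminus\{-1\}\;,\qquad \Im M<0\ \text{ on }\Omega_0\cap\{\Im s>0\}\;,\\
 M'(0)\ne0\;,\qquad M(x)<-1\ \text{ for }x>0\;.
\end{gathered}
\end{equation}

\emph{Step 3: the other lobes lie in $\Re s<0$.} Define
\[
 Z=H-\Phi+\Log(1-e^{-2H}M)\;,\qquad\text{so that}\quad e^{-Z}=\frac{e^{-H}-e^{-H}M}{1-e^{-2H}M}\;.
\]
Since $|M|<e^H$ in $\Pi$, the real function $Z$ has positive real part. Its value at $s=0$ is $\ln\cosh H\le H^2/2$. By the Herglotz representation,
\[
 Z=\int_{[1,\infty]}\frac{vz}{z^2+v-1}\,d\mu(v)\;,\qquad z=s+1\;,
\]
for a positive measure $\mu$ of mass $\ln\cosh H$. At $s=jy$ with $y>0$,
\[
 -\Im\frac{vz}{z^2+v-1}=\frac{yv(2+y^2-v)}{(v-y^2)^2+4y^2}\le\kappa:=\frac{y^2-y+5/2}{4}\;.
\]
Indeed, after clearing the denominator this is a quadratic inequality in $v$, with leading coefficient $\kappa+y$ and discriminant $-9y^2/4$. For $0<y\le2\pi/H$ it follows that
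\begin{equation}\label{eq:phase}
 -\Im Z\le\frac{\pi^2}2-\frac{\pi H}4+\frac{5H^2}{16}<4.62<\frac{3\pi}2\;.
\end{equation}
The middle expression is convex in $H$, so it suffices to check it at $H=1$ and $H=2$.

Suppose that $jy\in\Omega_k$ with $y>0$ and $k\ne0$. By \eqref{eq:high} we can increase $y$, staying in $\Omega_k$, until $|M(jy)|=1$, and then $y<2\pi/H$. Step 2 gives $k\ge1$. For $|M|\le1$ the quotient $(1-M)/(1-e^{-2H}M)$ has nonnegative real part. Hence $-\Im Z\ge2\pi k-\pi/2$, contradicting \eqref{eq:phase}.

By symmetry, the sets $\Omega_k$ with $k\neq0$ miss the whole imaginary axis. Their boundary points in $\Pi$ are joined to $\partial\Pi$ within $\Omega_k$, so they lie in $\Re s<0$. Therefore so do the sets $\Omega_k$ themselves.

\emph{Step 4: the central lobe touches the imaginary axis only at the origin.} On the open set
\[
 \mathcal D=\{s\in\Pi:\Im s>0\}\setminus\bigcup_{k\ne0}\Omega_k
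\]
we have $M\notin[0,1]$ by \eqref{eq:central}. Thus $L=\Phi-\Log(1-1/M)$ is an analytic logarithm of $-M$ there. On $\mathcal D\cap\Omega_0$ we have $\Im L>0$, and on the rest of $\mathcal D$ we have $\Re L>0$. Consequently,
\[
 g=\Arg L-\Arg s
\]
is bounded and harmonic on $\mathcal D$. Apart from $-1$, $0$ and $\infty$, the boundary of $\mathcal D$ has three parts.
\begin{itemize}
 \item On $(0,\infty)$, $L$ is positive, so $g\to0$.
 \item On $(-1,0)$, $\Arg s\to\pi$, so $\limsup g\le0$.
 \item The remaining points lie on $\partial\Pi$ or in some $\Omega_k$ with $k\neq0$. They are outside $\overline U$ and have $\Re s<0$. Near them, $\Arg L<\pi/2<\Arg s$.
\end{itemize}
The maximum principle for bounded harmonic functions gives $g\le0$.

By Step 3, one component of $\mathcal D$ contains $\{\Re s\ge0,\ \Im s>0\}$. If $g$ vanished identically on it, then $M=-e^{cs}$ with $c>0$, which is unbounded. So $g<0$ on that component. At $s=jy$ with $y>0$ this forces $\Re L>0$, that is, $|M(jy)|>1$.

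Near the origin, $L=c_1s+c_2s^2+\cdots$ with real coefficients, and $c_1>0$ by \eqref{eq:central}. The function $g=\Im\Log(L/s)$ is harmonic there, vanishes on the real axis and is negative above it. Hopf's lemma gives $c_2<0$. Hence $y^{-2}\ln|M(jy)|$ is continuous and positive on $\mathbb R$, with value $-c_2$ at zero.

\emph{Step 5: the rational loops.} Each $R_n$ is real with $R_n(0)=1$. Therefore $-y^{-2}\ln|R_n(jy)|$ converges to $y^{-2}\ln|M(jy)|$ uniformly on $|y|\le2\pi$. With \eqref{eq:high}, this gives $|R_n(jy)|<1$ for all $y\neq0$ when $n$ is large.

The function $(1-R_n)/(1+R_n)$ is bounded and analytic on $\overline\Pi$, by stability at $h=0$. Its real part is nonnegative on the imaginary axis and not identically zero, so it is positive for $\Re s>0$. This means that $|R_n|<1$ there.
\end{proof}

\subsection{Least upper bound on the guaranteed decay rate}

For a given plant and impedance, let $\sigma_d^*$ be the supremum of the guaranteed decay rate of \eqref{eq:p}--\eqref{eq:scat} over all integral controllers. Let $\sigma_d^{\mathrm{pas}}$ be the supremum over the passive ones.

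\begin{theorem}\label{thm:main}
Let the round-trip delay be an unknown constant in $[0,\bar h]$, with $\bar h>0$, and let $\eta^*$ be given by \eqref{eq:eta}.
\begin{enumerate}
 \item[(i)] If $P$ has a pole at the origin, then $\sigma_d^*\le\eta^*/\bar h$ for every $d>0$. If $1/d<P(0)<\infty$, then
 \[
  \sigma_d^*\le\frac1{\bar h}\left(\eta^*+2\ln\frac{dP(0)+1}{dP(0)-1}\right)\;.
 \]
 \item[(ii)] For each $0<\sigma<\eta^*/\bar h$ there is a passive integral controller $C_0$, depending only on $\sigma$ and $\bar h$, with the following property. Let $P$ be any passive plant without zeros in $\Re s\ge-\sigma$. For all sufficiently large $d$, the loop with $C=dC_0$ is $\sigma$-stable for every $h\in[0,\bar h]$, and exponentially stable for every $h\ge0$.
 \item[(iii)] If $P$ is passive and has no zeros in $\Re s>-\eta^*/\bar h$, then
 \[
  \lim_{d\to\infty}\sigma_d^{\mathrm{pas}}=\lim_{d\to\infty}\sigma_d^*=\frac{\eta^*}{\bar h}\;.
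 \]
 If in addition $P$ has a pole at the origin, then $\sup_d\sigma_d^{\mathrm{pas}}=\sup_d\sigma_d^*=\eta^*/\bar h$.
 \item[(iv)] With the direct interconnection, the guaranteed decay rate of any plant under any integral controller is at most $1.271/\bar h$, which is strictly less than $\eta^*/\bar h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (iv) follow from Proposition~\ref{prop:bounds} and \eqref{eq:dc}.

For (ii), rescale time so that $\sigma=1$ and $\bar h<\eta^*$. By Propositions~\ref{prop:reach} and~\ref{prop:passive} there is a $\bar h$-stable pair $(D_0,N_0)$, which we take coprime, such that $R_0(0)=1$ and $|R_0|<1$ elsewhere in $\Re s\ge0$. Put
\[
 C_0=\frac{1+R_0}{1-R_0}\;.
\]
This function is proper and passive, and it has a pole at the origin. With $C=dC_0$ and $Y=1/P$, the quasipolynomial is a nonzero constant times
\[
 N_P\,(d+Y)\big(D_0+N_0Q_de^{-hs}\big)\;,\qquad Q_d=\frac{d-Y}{d+Y}\;.
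\]

The function $Y$ is positive real and has no poles in $\overline\Pi$. It is therefore a nonnegative multiple of $s$ plus a function bounded on $\overline\Pi$. Hence $\Re Y\ge-c$ on $\overline\Pi$ for some $c\ge0$. For $d>c$ the first two factors do not vanish on $\overline\Pi$, and $|Q_d|\le(d+c)/(d-c)$ there.

Since $|R_0(\infty)|<e^{-\bar h}$, the third factor has no zeros in $\overline\Pi$ outside a fixed disc, for all large $d$ and all $h\in[0,\bar h]$. Inside that disc $Q_d\to1$ uniformly, so it has none there either. This proves $\sigma$-stability.

Now let $h\ge0$ be arbitrary. In $\Re s\ge0$ we have $|Q_d|\le1$, so $|R_0Q_d|<1$ there and at infinity, except possibly at the origin. At the origin $R_0Q_d>0$ for large $d$. The roots thus lie in the open left half-plane and are bounded away from the imaginary axis.

Part (iii) follows from (i) and (ii), because its hypotheses imply $0<P(0)\le\infty$.
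\end{proof}

\begin{remark}
Part (iii) covers every plant $b/(s+a)$ with $a\ge0$ and $b>0$, and the limit $d\to\infty$ is the one in which \citet{castanos} obtain $\eta=2.3994$. Since $\eta^*<1.95$, no controller guarantees their rate over the whole interval of delays in that limit. Their triple-root tuning for the delay $\bar h$ tends to $R=e^{-\eta}(\bar hs+\eta+2)/(\bar hs+\eta-2)$, whose rate drops to about $0.73/\bar h$ when the actual delay is zero.
\end{remark}

\begin{remark}
The limit is caused by the uncertainty in the delay. For a known $h$, the Smith-type predictor $R=1/(2+\tau s-e^{-hs})$ with $\tau>0$ has $R(0)=1$ and $|R|\le1$ in $\Re s\ge0$. It leaves the single closed-loop root $-2/\tau$, which is arbitrarily fast. Over an interval of delays, however, it obeys Proposition~\ref{prop:bounds}. Indeed, the proof of Proposition~\ref{prop:obs} applies to any real $D$ and $N$ analytic on $\overline\Pi$ with $\limsup_{s\to\infty}|R|<e^{-H}$.
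\end{remark}

\begin{remark}
When $P(0)$ is finite, some restriction on $d$ is necessary. The static plant $P=1/d$ absorbs every incoming wave, so $N=0$ and any decay rate can be assigned.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

For scalar linear integral control with an unknown constant delay in $[0,\bar h]$, the scattering scheme has a speed limit $\eta^*/\bar h$ that does not depend on the order of the controller. It applies to plants with a pole at the origin and, for large impedance, to plants with positive static gain. For passive plants with sufficiently fast zeros the limit is sharp, and passive controllers approach it. Stability for all delays is then obtained at no cost in guaranteed speed, and the scheme outperforms every direct rational integral feedback.

The constant is characterized exactly by \eqref{eq:eta}, but we have no closed form for it, and the enclosure $4/3<\eta^*<1.95$ is coarse. The proof also gives no estimate of the controller order or the impedance needed to come within a prescribed distance of the limit.

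\end{document}
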